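\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper, total={6.5in, 8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[A Saddle-Point Proof of Convergence for the Hessian--Riemannian Flow]{A saddle-point proof of global convergence of the Hessian--Riemannian flow for time-dependent mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mean field games (MFGs) model Nash equilibria among very many small agents. Yan, Yang, and Zhang introduced a Hessian--Riemannian flow (HRF) for finite-difference time-dependent MFGs and proved that it converges globally. This paper gives a shorter, self-contained proof of their theorem, with all of its conclusions and no further hypotheses. We observe that, under their assumptions, the two residuals of the scheme are, up to sign, the partial gradients of one Lagrangian, which is strictly concave in the density and strictly convex in the value function modulo spatial constants. Its tangent inequality, read once at the equilibrium and once along the trajectory, gives global existence, convergence, and uniqueness. The argument needs neither the Lasry--Lions monotonicity computation nor an analysis of limit points.
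\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean field games, Hessian--Riemannian flows, saddle points, global convergence

\section{Introduction}
\label{sec:intro}

In this paper, we give a short proof of the global convergence theorem of Yan, Yang, and Zhang \cite[Theorem~2.5]{YYZ} for a flow that solves discretized mean field games (MFGs). These games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}. On the torus, the value function $u$ and the density $m$ of the agents satisfy a Hamilton--Jacobi--Bellman (HJB) equation and a Fokker--Planck (FP) equation,
\begin{equation}
\label{eq:mfg}
\begin{cases}
-\partial_t u-\nu\Delta u+H(x,D_xu)=f(m)+V(x),\\
\partial_t m-\nu\Delta m-\operatorname{div}\bigl(mD_pH(x,D_xu)\bigr)=0,\\
m(\cdot,0)=m_0,\qquad u(\cdot,T)=u_T.
\end{cases}
\end{equation}
The Hessian--Riemannian flow (HRF) of \cite{YYZ} acts on a finite-difference version of \eqref{eq:mfg}. In an artificial time, it moves $\log m$ against the HJB residual and $u$ against the FP residual.

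The convergence proof in \cite{YYZ} treats the pair of residuals as a monotone operator. It subtracts the equations at two states and examines the time differences, the diffusion, the coupling, and the transport in turn. It then differentiates a Bregman divergence by means of a constrained minimization that characterizes the velocity. Finally, it shows that the dissipation is integrable and uniformly continuous, applies Barbalat's lemma, and identifies the subsequential limits.

Our starting point is that the theorem concerns only local couplings, and a local coupling $f$ has a primitive $\varphi$. Formally, \eqref{eq:mfg} then describes the critical points of
\begin{equation}
\label{eq:Lcont}
\int_0^T\!\!\int\Bigl[m\bigl(-\partial_tu-\nu\Delta u+H(x,D_xu)-V\bigr)-\varphi(m)\Bigr]\,\mathrm dx\,\mathrm dt-\int m_0\,u(\cdot,0)\,\mathrm dx .
\end{equation}
The only term that is nonlinear in $m$ is $-\varphi(m)$, and the only term that is nonlinear in $u$ is $mH(x,D_xu)$. Thus \eqref{eq:Lcont} is concave in $m$ and convex in $u$ by inspection. The same holds on the grid, where the HRF ascends this functional in $m$ and descends it in $u$. This leads to two simplifications.
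\begin{enumerate}
\item One tangent inequality (Lemma~\ref{lem:tangent}) replaces the monotonicity computation. We vary one unknown at a time, so the time differences and the diffusion are affine terms and leave no remainder. There are no cross terms between the two equations to cancel.
\item One differential inequality, \eqref{eq:decay}, replaces the asymptotic analysis. We need no variational characterization of the velocity, no separate positivity argument, no uniform continuity, and no subsequences. Uniqueness is the special case of a constant trajectory.
\end{enumerate}
The only result that we quote is the basic existence and continuation theorem for ordinary differential equations (ODEs).

\subsection{Related Work on Monotone Flows and Saddle-Point Dynamics}
HRFs for convex programs were studied by Alvarez, Bolte, and Brahic \cite{ABB}, and monotone flows for stationary MFGs by Almulla, Ferreira, and Gomes \cite{AFG}. Gomes and Yang \cite{GY} combined the two for stationary problems. The closest work is \cite{YYZ}, which treats the time-dependent scheme of Achdou and Capuzzo-Dolcetta \cite{AC} and contains the only earlier proof of Theorem~\ref{thm:main} that we know. We keep the Lyapunov function of \cite{GY,YYZ}. Both of those papers obtain its decay from the two-state computation of Lasry and Lions. The more recent mirror methods of \cite{AAGG,BEVZ} are different algorithms.

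General convergence results for Hessian and mirror dynamics are due to Mertikopoulos and Sandholm \cite{MSa} and to Mertikopoulos and Staudigl \cite{MSt}. They concern compact state spaces and take monotonicity as a hypothesis. They could therefore shorten the last part of the proof in \cite{YYZ}, but the monotonicity computation and the a priori bounds would remain.

The ingredients of our proof are classical. The view of a potential MFG as a zero-sum game between $m$ and $u$ is taken from Cirant and Nurbekyan \cite{CN}; variational forms of the finite-difference scheme appear in \cite{AL,BKK}. Adding the two tangent inequalities of a saddle function is the method of Arrow, Hurwicz, and Uzawa \cite{AHU}; see \cite{CGC} for a modern account and \cite[Proposition~3.3]{MSt} for mirror descent. As in Rockafellar \cite{Roc}, symmetrizing the resulting inequality gives monotonicity, so \cite[Proposition~2.2]{YYZ} follows from Lemma~\ref{lem:tangent}. Our last step is Lyapunov's argument \cite[Theorem~4.1]{Kha}, which we write out. Our contribution is to recognize the flow of \cite{YYZ} as a saddle flow and to prove the whole theorem from that fact.

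\subsection{Organization}
Section~\ref{sec:hrf} defines the flow and states the lemma and the theorem. Section~\ref{sec:conclusion} comments on the scope of the argument. The proofs are in Appendix~\ref{app:proofs}.

\section{The HRF as a Saddle-Point Flow}
\label{sec:hrf}

This section first recalls the setting of \cite[Section~2.2]{YYZ}, in slightly lighter notation, and then introduces the Lagrangian.

\subsection{The Discretized MFG and the Flow}
Let $\mathbb T_h^2$ be the uniform periodic grid of mesh $h=1/N_h$, with $N_h\ge2$. For grid functions, set $\langle a,b\rangle_h:=h^2\sum_xa(x)\cdot b(x)$, and call $\langle a,\one\rangle_h$ the mean of $a$. Products, quotients, and scalar functions act nodewise. Define
\[
D_\ell^\pm y(x):=\pm\frac{y(x\pm he_\ell)-y(x)}{h},\qquad
D_h:=(D_1^+,D_1^-,D_2^+,D_2^-),\qquad
\Delta_h:=D_1^-D_1^+ +D_2^-D_2^+ .
\]
A shift of the summation index shows that the adjoint of $D_\ell^\pm$ is $-D_\ell^\mp$. Hence $\Delta_h$ is self-adjoint, and the adjoint of $D_h$ is
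\[
D_h^*a=-D_1^-a_1-D_1^+a_2-D_2^-a_3-D_2^+a_4 .
\]
The Hamiltonian is replaced by a numerical Hamiltonian $g(x,q)$, with $q\in\mathbb R^4$.

\begin{assumption}[Numerical Hamiltonian]
\label{ass:g}
At every node $x$, the function $g(x,\cdot)$ is convex and has a locally Lipschitz gradient. Write
\[
D_g(x;q',q):=g(x,q')-g(x,q)-\nabla_qg(x,q)\cdot(q'-q)\ge0 .
\]
The following rigidity condition holds: if $W,W'$ are grid functions and $D_g(\cdot\,;D_hW',D_hW)$ vanishes at every node, then $D_hW'=D_hW$.
\end{assumption}

\begin{assumption}[Coupling]
\label{ass:f}
The coupling $f:(0,\infty)\to\mathbb R$ is strictly increasing and locally Lipschitz.
\end{assumption}

Both assumptions are contained in \cite[Assumptions~2.1--2.3]{YYZ}. The other conditions listed there, such as consistency with $H$ and upwind monotonicity, are not needed.

Let $N\ge1$ and $\Delta t:=T/N$. The data are $\nu\ge0$ and grid functions $V_h$, $U_N$, and $M_0$, with $\langle M_0,\one\rangle_h=1$. The unknown is
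\[
Y=(M,U),\qquad M=(M_1,\dots,M_N),\qquad U=(U_0,\dots,U_{N-1}).
\]
The feasible set $\mathcal M_h$ consists of those $Y$ for which $M_1,\dots,M_N$ are positive at every node and have mean one. For $k=1,\dots,N$, put
\[
G_k(U):=\frac{U_{k-1}-U_k}{\Delta t}-\nu\Delta_hU_{k-1}+g(\cdot,D_hU_{k-1})-V_h .
\]
The HJB and FP residuals, called $r_k$ and $s_k$ in \cite{YYZ}, are
\begin{equation}
\label{eq:residuals}
R_k(Y):=f(M_k)-G_k(U),\qquad
S_k(Y):=\frac{M_k-M_{k-1}}{\Delta t}-\nu\Delta_hM_k+D_h^*\bigl(M_k\nabla_qg(\cdot,D_hU_{k-1})\bigr).
\end{equation}
The projected residual is $\widetilde F:=(\widetilde R,S)$, where
\[
\widetilde R_k:=R_k-\frac{\langle M_k,R_k\rangle_h}{\langle M_k,\one\rangle_h}\,\one ,
\]
and the HRF is the following ODE in the artificial time $s$:
\begin{equation}
\label{eq:flow}
\dot M_k=-M_k\widetilde R_k(Y),\qquad \dot U_{k-1}=-S_k(Y),\qquad k=1,\dots,N.
\end{equation}

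For two lists of grid functions of equal length, $\langle\cdot,\cdot\rangle$ denotes $\Delta t$ times the sum of the pairings $\langle\cdot,\cdot\rangle_h$ of corresponding entries. Thus $R_k$ is paired with $M_k$, and $S_k$ with $U_{k-1}$. Norms and gradients of functions of $Y$ refer to this inner product. The Bregman divergence of the entropy $\cE(Y):=\langle M,\log M-\one\rangle+\frac12\|U\|^2$ is
\begin{equation}
\label{eq:bregman}
D_{\cE}(Y^\dagger,Y):=\cE(Y^\dagger)-\cE(Y)-\langle\nabla\cE(Y),Y^\dagger-Y\rangle
=\bigl\langle M^\dagger,\psi(M/M^\dagger)\bigr\rangle+\tfrac12\|U-U^\dagger\|^2,
\end{equation}
where $\psi(a):=a-1-\log a$.

\subsection{The Lagrangian and Global Convergence}
Fix an initial state $Y(0)\in\mathcal M_h$, and let
\[
\cA:=\bigl\{Y\in\mathcal M_h:\ \langle U_k,\one\rangle_h=\langle U_k(0),\one\rangle_h\ \text{for }k=0,\dots,N-1\bigr\}.
\]
With $\varphi(a):=\int_1^af(z)\,\mathrm dz$, the discrete form of \eqref{eq:Lcont} is
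\begin{equation}
\label{eq:L}
\cL(M,U):=\langle M,G(U)\rangle-\langle\varphi(M),\one\rangle-\langle M_0,U_0\rangle_h .
\end{equation}
The next lemma says that $\cL$ lies below its tangents in $M$ and above its tangents in $U$.

\begin{lemma}[Tangent inequality]
\label{lem:tangent}
Under Assumptions~\ref{ass:g} and~\ref{ass:f}, any two states $Y=(M,U)$ and $Y'=(M',U')$ in $\cA$ satisfy
\begin{equation}
\label{eq:tangent}
\langle\widetilde F(Y),Y'-Y\rangle\le\cL(M,U')-\cL(M',U),
\end{equation}
with equality only if $Y=Y'$.
\end{lemma}

From it we derive \cite[Theorem~2.5]{YYZ}. The assertion that the flow stays in $\cA$ also covers the positivity and conservation properties of \cite[Proposition~2.4]{YYZ}.

\begin{theorem}[Global convergence; Yan, Yang, and Zhang]
\label{thm:main}
Let Assumptions~\ref{ass:g} and~\ref{ass:f} hold, let $Y(0)\in\mathcal M_h$, and suppose that $\widetilde F(Y^\dagger)=0$ for some $Y^\dagger\in\cA$. Then $Y^\dagger$ is the only zero of $\widetilde F$ in $\cA$. The solution of \eqref{eq:flow} is defined on $[0,\infty)$ and stays in $\cA$, the function $s\mapsto D_{\cE}(Y^\dagger,Y(s))$ is nonincreasing, and
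\[
Y(s)\to Y^\dagger,\qquad \widetilde F(Y(s))\to0\qquad\text{as }s\to\infty .
\]
\end{theorem}

\begin{remark}[The full discrete system]
As observed in \cite{YYZ}, the limit yields a solution of $R=S=0$. Indeed, $R_k(Y^\dagger)=a_k\one$ for some numbers $a_k$. Adding the constant $\Delta t\sum_{j=k}^Na_j$ to each $U_{k-1}^\dagger$ lowers $R_k$ by $a_k\one$ and leaves $S$ unchanged.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the convergence theorem of \cite{YYZ} from the concavity and convexity of one explicit function. The grid enters only through the adjoints of $D_h$ and $\Delta_h$, the identity $\Delta_h\one=0$, and the fact that the kernel of $D_h$ consists of the constants. The proof is therefore the same in every dimension. Although it uses a primitive of $f$, it also adapts to strictly monotone couplings that have no potential; see Remark~\ref{rem:nonlocal}. As in \cite{YYZ}, the existence of $Y^\dagger$ is a hypothesis, and Hamiltonians that depend on the density are not covered.

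\appendix
\section{Proofs of the Main Results}
\label{app:proofs}

We begin with the tangent inequality, varying one argument of $\cL$ at a time.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
\leavevmode
\step{Step 1: Concavity in $M$.}
By \eqref{eq:L} and $R=f(M)-G(U)$,
\begin{equation}
\label{eq:inM}
\cL(M,U)-\cL(M',U)-\langle R(Y),M'-M\rangle
=\bigl\langle\varphi(M')-\varphi(M)-f(M)(M'-M),\one\bigr\rangle\ge0 .
\end{equation}
Since $\varphi'=f$ is strictly increasing, equality holds only if $M'=M$. We may replace $R$ by $\widetilde R$ in \eqref{eq:inM}, because $R_k-\widetilde R_k$ is constant and $M_k'-M_k$ has mean zero.

\step{Step 2: Convexity in $U$.}
The terms of \eqref{eq:L} that contain the unknown $U_{k-1}$ are
\[
\langle M_k-M_{k-1},U_{k-1}\rangle_h+\Delta t\,\bigl\langle M_k,-\nu\Delta_hU_{k-1}+g(\cdot,D_hU_{k-1})\bigr\rangle_h .
\]
Here $-M_{k-1}$ comes from $G_{k-1}$ if $k\ge2$, and from the last term of \eqref{eq:L} if $k=1$. The chain rule and \eqref{eq:residuals} thus give $\nabla_U\cL=S$. Only the terms with $g$ are nonlinear in $U$, so
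\begin{equation}
\label{eq:inU}
\cL(M,U')-\cL(M,U)-\langle S(Y),U'-U\rangle
=\Delta t\sum_{k=1}^N\bigl\langle M_k,D_g(\cdot\,;D_hU'_{k-1},D_hU_{k-1})\bigr\rangle_h\ge0 .
\end{equation}
If equality holds, then $M_k>0$ and rigidity give $D_h(U'_{k-1}-U_{k-1})=0$ for every $k$. Each $U'_{k-1}-U_{k-1}$ is then a constant of mean zero, so $U'=U$. Adding \eqref{eq:inM} and \eqref{eq:inU} proves the lemma.
\end{proof}

For the theorem, we use the following standard fact \cite[Theorems~3.1 and~3.3]{Kha}. A locally Lipschitz vector field on an open subset of a finite-dimensional affine space has a unique maximal forward solution from each point, and this solution is defined for all $s\ge0$ if it stays in a compact subset of that open set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define two continuous functions on $\cA$ by
\[
E(Y):=D_{\cE}(Y^\dagger,Y),\qquad \Gamma(Y):=\cL(M^\dagger,U)-\cL(M,U^\dagger).
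\]
The function $\psi$ decreases strictly from $+\infty$ to $0$ on $(0,1]$ and increases strictly to $+\infty$ on $[1,\infty)$. Hence, by \eqref{eq:bregman}, $E\ge0$, the sets $\{Y\in\cA:E(Y)\le c\}$ are compact, and $E(Y)\to0$ implies $Y\to Y^\dagger$. Since $\widetilde F(Y^\dagger)=0$, Lemma~\ref{lem:tangent} for the pair $(Y^\dagger,Y)$ shows that $\Gamma(Y)>0$ whenever $Y\ne Y^\dagger$.

\step{Step 1: The flow is an ODE on $\cA$.}
The set $\cA$ is open in the affine space obtained by fixing the means of all slices. On $\cA$, the vector field of \eqref{eq:flow} is tangent to this space. Indeed, $M_k\widetilde R_k$ has mean zero by definition, and $S_k$ has mean zero because $M_k$ and $M_{k-1}$ have mean one while $\Delta_h\one=0$ and $D_h\one=0$. The field is locally Lipschitz on $\{M>0\}$ by the two assumptions. So solutions are unique, and there is a maximal solution $Y(s)$ in $\cA$ starting from $Y(0)$.

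\step{Step 2: Decay and global existence.}
Differentiating \eqref{eq:bregman}, and using Lemma~\ref{lem:tangent} for the pair $(Y,Y^\dagger)$, we get
\begin{equation}
\label{eq:decay}
\frac{\mathrm d}{\mathrm ds}E(Y)
=\Bigl\langle\frac{M-M^\dagger}{M},\dot M\Bigr\rangle+\langle U-U^\dagger,\dot U\rangle
=\langle\widetilde F(Y),Y^\dagger-Y\rangle\le-\Gamma(Y)\le0 .
\end{equation}
Thus $E(Y(s))$ is nonincreasing. The solution stays in the compact subset $\{E\le E(Y(0))\}$ of $\cA$, and so it exists for all $s\ge0$.

\step{Step 3: Convergence and uniqueness.}
Suppose that $E(Y(s))\ge\varepsilon>0$ for all $s$. The trajectory then lies in the compact set $\{\varepsilon\le E\le E(Y(0))\}$. This set omits $Y^\dagger$, so $\Gamma\ge\delta$ on it for some $\delta>0$. Now \eqref{eq:decay} gives $E(Y(s))\le E(Y(0))-\delta s$, which is impossible for large $s$. Hence $E(Y(s))$ decreases to $0$. It follows that $Y(s)\to Y^\dagger$ and, by continuity, that $\widetilde F(Y(s))\to0$.

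This argument applies to every starting point in $\cA$. A zero of $\widetilde F$ in $\cA$ is a constant trajectory, so it must equal $Y^\dagger$.
\end{proof}

The theorem is now proved. We end by checking that the use of a primitive of $f$ does not restrict the method.

\begin{remark}[Couplings without a potential]
\label{rem:nonlocal}
Replace $f(M_k)$ by $f[M_k]$, where $f[\cdot]$ is a locally Lipschitz map from positive grid functions to grid functions. Assume that $\langle f[P]-f[P'],P-P'\rangle_h>0$ for distinct $P,P'$ of mean one. In \eqref{eq:L}, replace $\langle\varphi(M),\one\rangle$ by $\langle f[M^\dagger],M\rangle$. This is the Lagrangian of the scheme with the coupling frozen at $M^\dagger$, whose projected residual still vanishes at $Y^\dagger$. For that scheme, the left side of \eqref{eq:inM} is zero and \eqref{eq:inU} is unchanged. Hence $\Gamma\ge0$, with strict inequality when $U\ne U^\dagger$. The true HJB residual exceeds the frozen one by $f[M]-f[M^\dagger]$, so \eqref{eq:decay} becomes
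\[
\frac{\mathrm d}{\mathrm ds}E(Y)\le-\Gamma(Y)-\bigl\langle f[M]-f[M^\dagger],M-M^\dagger\bigr\rangle .
\]
The right side is continuous and is negative for $Y\ne Y^\dagger$. The rest of the proof uses nothing more, so Theorem~\ref{thm:main} holds for these couplings as well.
\end{remark}

\end{document}
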